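\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,url}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{A Short Proof That Pay-As-You-Go Pricing Is Optimal\\ in the Data Cap Model of Wang, Ma and Xu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many Internet service providers (ISPs) charge a lump-sum fee for data up to a cap and a per-unit fee beyond it. Wang, Ma and Xu studied these tariffs for a single ISP facing a free competitor. In their model, demand decays exponentially with congestion, congestion is load over capacity, and a user's per-unit value is independent of her demand and has distribution $v^\beta$, $\beta>0$. They showed that the optimal revenue is smallest under a flat rate and largest at a zero cap, where the optimal tariff is pay-as-you-go. Their proof combines a case analysis at each demand level with a variational argument over demand-dependent prices. In this article, we give a short proof under the same assumptions. We show that 1) a tariff can be summarized by one random value threshold, and 2) replacing this threshold by its power mean of order $\beta+1$ gives a pay-as-you-go tariff with no more congestion and no less revenue. In a monopoly market the same tariff also yields no less welfare, which proves the welfare version of their theorem.
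\end{abstract}

\section{Introduction}
A data plan with a cap lies between two older forms of pricing. If the cap is never reached, the plan is a flat rate. If the cap and the lump-sum fee are both zero, it is pay-as-you-go. One might expect an ISP to profit from the freedom between these extremes. Wang, Ma and Xu \cite[Theorem~3]{wmx} proved that in their model of a congested market it cannot: the optimal revenue under any cap lies between the flat-rate and pay-as-you-go optima, and at a zero cap the optimal lump-sum fee vanishes.

Their proof passes through tariffs that depend on a user's demand. At each demand level, it finds a per-unit price with the same revenue and no more load, by a case analysis that involves choosing a root of a nonlinear equation. It then extends the congestion equilibrium to demand-dependent tariffs, and finally uses the calculus of variations to show that the best demand-dependent price is constant.

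In this paper, we avoid all three steps by averaging over demands first and then writing down a single price. We keep the assumptions of \cite{wmx}: one ISP and a free competitor, exponential congestion loss, capacity sharing, and values that are independent of demands and distributed as $v^\beta$. Our contributions are the following.
\begin{itemize}
\item We give a short proof of the revenue theorem (Theorem~\ref{thm:revenue}) for every $\beta>0$, every capacity and every continuous demand distribution. It uses only the payment identity, which we derive, and the power mean inequality.
\item We construct, from any tariff whose congestion is below the competitor's, an explicit pay-as-you-go tariff with no more congestion and no less revenue (Propositions~\ref{prop:threshold} and~\ref{prop:mean}).
\item We obtain the welfare theorem for a monopoly (Theorem~\ref{thm:welfare}) from the same construction. This result is stated as \cite[Theorem~4]{wmx}, but the appendix of that version contains no proof of it.
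\end{itemize}

\section{Related Work}
Two-part tariffs have been studied in economics since Oi \cite{oi}. For congested services, Masuda and Whang \cite{masuda} showed, in a different model, that a menu of capped plans performs as well as any nonlinear schedule. The model and both theorems below are due to Wang, Ma and Xu \cite{wmx}, and we know of no proof of the revenue theorem other than theirs. We keep two of their ideas: a zero per-unit fee imitates a flat rate, and a tariff that lowers the load gains again from the lower congestion. We use none of their results.

Our main tool comes from mechanism design. The payment identity is Myerson's \cite{myerson}, and it is standard to read a monotone allocation rule as a random posted price; see Riley and Zeckhauser \cite{riley} and Manelli and Vincent \cite{manelli}. Zou \textit{et al.} \cite{zou} applied the payment identity to congested networks with one-dimensional user types. Babaioff \textit{et al.} \cite{babaioff} showed that, for one buyer with a regular value distribution, single posted prices realize the Pareto frontier between the seller and the buyer. Our replacement of a random threshold by a fixed one is in the same spirit, but it must also control the load.

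From a modeling perspective, Malakhov and Vohra \cite{malakhov} and Devanur \textit{et al.} \cite{devanur} considered buyers with a private per-unit value and a private demand, and gave conditions under which deterministic prices are optimal. Their models have no congestion, so a buyer's demand and outside option do not interact with the seller's load. What we add to these works is the pooling of all demands into one threshold, together with a bound on the load, and the choice of its power mean of order $\beta+1$.

\section{Model}\label{sec:model}

\subsection{Users and Their Choices}
We recall the normalized model of \cite{wmx}, omitting the index of the ISP. A user has a desirable demand $u\in[0,1]$ and a per-unit value $v\in[0,1]$. The ISP has capacity $c>0$ and posts a tariff $\theta=(g,f,p)$ with a cap $g\ge0$, a lump-sum fee $f\ge0$ and a per-unit fee $p\ge0$. It charges $f+p(y-g)^+$ for $y$ units. A free provider has a fixed congestion level $q_0\in(0,\infty]$, where $q_0=\infty$ describes a monopoly.

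\begin{assumption}\label{ass}
User types have distribution $\mu=F_u\times F_v$, where $F_u$ is a continuous distribution on $[0,1]$ and $F_v(v)=v^\beta$ with $\beta>0$. At congestion $q$, a user can consume at most $ue^{-q}$. The congestion of the ISP is its load divided by $c$.
\end{assumption}

Assumption~\ref{ass} collects the standing hypotheses of \cite{wmx} and its Assumption~4. Throughout, we write
\[
m\triangleq\int u\,dF_u>0 \qquad\text{and}\qquad b\triangleq e^{-q_0}\in[0,1).
\]
When the ISP has congestion $q$, a user either subscribes, picks $y\in[0,ue^{-q}]$ and obtains $vy$ minus her charge, or takes the free service and obtains $vub$. She chooses a best option, with ties broken in any measurable way.

\subsection{Network Congestion and Equilibrium}
Let $y(u,v)$ and $\tau(u,v)$ be a user's usage at the ISP and her payment, both zero if she does not subscribe. The ISP's load, revenue and social welfare are
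\[
d\triangleq\int y\,d\mu,\qquad R\triangleq\int\tau\,d\mu,\qquad S\triangleq\int vy\,d\mu,
\]
and $q$ is an \emph{equilibrium} if $d=cq$. Our upper bounds hold at every equilibrium, so we need no general existence or uniqueness theorem. We only need the equilibria of the pay-as-you-go tariffs $(0,0,p)$, which we index by the value $r$ of the marginal user.

For $r\in[0,1]$, let $q_r\ge0$ be the unique solution of
\begin{equation}\label{eq:qr}
c\,q_re^{q_r}=m(1-r^\beta).
\end{equation}
It is continuous in $r$, and $q_1=0$. Define
\begin{equation}\label{eq:RS}
R_r\triangleq m(e^{-q_r}-b)(r-r^{\beta+1}),\qquad
S_r\triangleq\frac{\beta}{\beta+1}\,me^{-q_r}(1-r^{\beta+1}).
\end{equation}

\begin{lemma}\label{lem:payg}
Under Assumption~\ref{ass}, if $q_r<q_0$, then the pay-as-you-go tariff with price $p=r(1-be^{q_r})$ has the unique equilibrium $q_r$, with revenue $R_r$ and welfare $S_r$.
\end{lemma}

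Lemma~\ref{lem:payg} lets the ISP choose a threshold instead of a price. Users with values above $r$ buy their whole achievable demand, and the others buy nothing.

\section{Revenue-Optimal Pricing}\label{sec:revenue}
We first state the revenue theorem, and then give the two propositions from which it follows. All proofs are in the Appendix.

\subsection{The Impact of Data Cap}
Let $R^*(g)$ be the supremum of the equilibrium revenue over all $f,p\ge0$ under the cap $g$, and let $R^*_\infty\triangleq\lim_{g\to\infty}R^*(g)$. No user can exceed a cap $g\ge1$, so $R^*_\infty$ is the optimal flat-rate revenue.

\begin{theorem}[{\cite[Theorem~3]{wmx}}]\label{thm:revenue}
Under Assumption~\ref{ass}, for all $\beta,c>0$ and $q_0\in(0,\infty]$,
\[
R^*_\infty\le R^*(g)\le R^*(0),\qquad\forall\,g\ge0.
\]
Moreover, $R^*(0)$ is attained, and every revenue-optimal tariff with $g=0$ has $f=0$.
\end{theorem}

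Theorem~\ref{thm:revenue} says that pay-as-you-go is optimal among all capped tariffs, and that at a zero cap any positive lump-sum fee is strictly suboptimal.\footnote{In the degenerate case $q_0=0$, the free provider is uncongested and no tariff earns any revenue. The inequalities then hold trivially, and every lump-sum fee, including zero, is optimal.} Like the original theorem, it does not assert that $R^*$ is monotone in $g$.

\subsection{Global Optimality of Pay-As-You-Go Pricing}
A pay-as-you-go tariff has one threshold for all users and all units. Under a general tariff, the value at which a unit is bought depends on the unit and on the buyer's demand. We collect all of these values in a single random variable.

\begin{proposition}\label{prop:threshold}
Under Assumption~\ref{ass}, let $q<q_0$ be an equilibrium of a tariff $(g,f,p)$, and put $a\triangleq e^{-q}$. There is a random variable $Z\in[0,1]$ such that
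\begin{align}
R&=m(a-b)\,\E[Z-Z^{\beta+1}],\label{eq:R}\\
d&\ge ma\,\E[1-Z^\beta],\label{eq:d}\\
S&=\frac{\beta}{\beta+1}\,ma\,\E[1-Z^{\beta+1}]\qquad\text{if }q_0=\infty.\label{eq:S}
\end{align}
If $g=0<f$, then $Z$ is either non-constant or equal to $1$ almost surely.
\end{proposition}

Proposition~\ref{prop:threshold} describes the tariff through three moments of $Z$, of orders $1$, $\beta$ and $\beta+1$. At a given congestion level, raising the first improves the revenue, and raising the second lowers the bound on the load. If we hold the highest moment fixed and make $Z$ constant, both lower moments can only rise.

\begin{proposition}\label{prop:mean}
In the setting of Proposition~\ref{prop:threshold}, let
\[
r\triangleq\big(\E[Z^{\beta+1}]\big)^{1/(\beta+1)}.
\]
Then $q_r\le q$ and $R_r\ge R$. If $q_0=\infty$, then also $S_r\ge S$. These inequalities are strict if $Z$ is non-constant.
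\end{proposition}

Proposition~\ref{prop:mean} and Lemma~\ref{lem:payg} together give a pay-as-you-go tariff that is at least as good as the original one in equilibrium. Since $\beta+1$ exceeds both $1$ and $\beta$, one formula serves for every $\beta>0$.

\section{Welfare-Optimal Pricing}\label{sec:welfare}
As in \cite{wmx}, we study welfare in a monopoly market. Let $S^\circ(g)$ be the supremum of the equilibrium welfare over all $f,p\ge0$ under the cap $g$, and let $S^\circ_\infty\triangleq\lim_{g\to\infty}S^\circ(g)$.

\begin{theorem}[{stated in \cite[Theorem~4]{wmx}}]\label{thm:welfare}
Under Assumption~\ref{ass}, for all $\beta,c>0$ and $q_0=\infty$,
\[
S^\circ_\infty\le S^\circ(g)\le S^\circ(0),\qquad\forall\,g\ge0.
\]
Moreover, $S^\circ(0)$ is attained, and every welfare-optimal tariff with $g=0$ has $f=0$.
\end{theorem}

Theorem~\ref{thm:welfare} needs no new construction, because the threshold in Proposition~\ref{prop:mean} does not depend on the objective. In this market, every capped tariff is therefore matched or improved in revenue, welfare and congestion at once by a single pay-as-you-go tariff.

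\section{Conclusions}
In this paper, we gave a short proof that pay-as-you-go pricing maximizes revenue among capped tariffs in the model of Wang, Ma and Xu, and that it maximizes welfare when the ISP is a monopoly. A tariff acts as a random value threshold, and a power mean of that threshold does at least as well. The argument relies on the independence of demand and value, on achievable demand being proportional to $u$, and on the power form of the value distribution. It makes no claim about markets where these assumptions fail.

\appendix

\noindent\textbf{Proof of Lemma~\ref{lem:payg}:}
Under the tariff $(0,0,p)$ and congestion $q$, we compare $(v-p)ue^{-q}$ with $vub$. Apart from ties, a user buys $ue^{-q}$ units if $v(1-be^q)>p$, and nothing otherwise. The load is therefore
\[
me^{-q}\,\Pr\{v(1-be^q)>p\},
\]
which is non-increasing in $q$. (Ties form a null set unless $p=0$ and $q=q_0$, where the load lies between its values on either side.) Since $cq$ is strictly increasing, there is at most one equilibrium.

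For $p=r(1-be^{q_r})$ and $q=q_r<q_0$, the buyers are the users with $v>r$. The load is $me^{-q_r}(1-r^\beta)$, which equals $cq_r$ by (\ref{eq:qr}). Multiplying it by $p$ gives the revenue $R_r$, and the welfare is $me^{-q_r}\int_r^1v\,dF_v=S_r$.
\QEDA

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:revenue}:}
We use Propositions~\ref{prop:threshold} and~\ref{prop:mean}, which are proved independently below. For every cap $g$, the tariff $(g,f,0)$ is the flat rate $f$. Hence $R^*_\infty\le R^*(g)$.

The function $r\mapsto R_r$ is continuous on $[0,1]$. It is positive for $r$ slightly below $1$, because $q_1=0<q_0$. It therefore has a maximum $M>0$, and $q_r<q_0$ at any maximizer. By Lemma~\ref{lem:payg}, a pay-as-you-go tariff earns $M$.

Now take any tariff and any equilibrium $q$. If $q\ge q_0$, a subscriber pays at most $vy-vub\le0$, so $R=0$. If $q<q_0$, Proposition~\ref{prop:mean} gives $R\le R_r\le M$. Thus $R^*(g)\le M=R^*(0)$.

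Finally, let $g=0<f$. If $q\ge q_0$ or $Z=1$ almost surely, then $R=0<M$. Otherwise $Z$ is non-constant by Proposition~\ref{prop:threshold}, and $R<R_r\le M$. Such a tariff is never optimal.
\QEDA

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:threshold}:}
Let $x(u,v)$ be a user's consumption in excess of the free service, that is, $x=y-ub$ if she subscribes and $x=0$ otherwise. She maximizes $vx-\tau$ over a set of pairs $(x,\tau)$ that does not depend on $v$, contains $(0,0)$, and has $\tau\ge0$. Call the maximum $s(u,v)$. Then $s(u,0)=0$. Since users with the same demand can imitate each other, for $w<v$ we have
\[
(v-w)\,x(u,w)\le s(u,v)-s(u,w)\le(v-w)\,x(u,v).
\]
So $x$ is non-decreasing in $v$, and summing over fine partitions of $[0,v]$ gives $s(u,v)=\int_0^vx(u,w)\,dw$. This is the payment identity
\begin{equation}\label{eq:pay}
\tau(u,v)=v\,x(u,v)-\int_0^vx(u,w)\,dw.
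\end{equation}

For $v>0$ we have $vx\ge\tau\ge0$, and hence $0\le x\le u(a-b)$. Thus $\int x(u,v)\,dF_u$ is non-decreasing in $v\in(0,1)$, with values in $[0,m(a-b)]$. We can therefore define the law of a random variable $Z\in[0,1]$ by requiring, for all but countably many $v\in(0,1)$,
\begin{equation}\label{eq:Z}
\int x(u,v)\,dF_u=m(a-b)\Pr\{Z\le v\}.
\end{equation}
Any remaining mass lies at $1$. Averaging (\ref{eq:pay}) over $u$, and using $\int_0^v\Pr\{Z\le w\}\,dw=\E[(v-Z)\mathbf 1_{\{Z\le v\}}]$, we get
\[
\int\tau(u,v)\,dF_u=m(a-b)\,\E[Z\,\mathbf 1_{\{Z\le v\}}].
\]
Since $\int\mathbf 1_{\{Z\le v\}}\,dF_v=1-Z^\beta$, integration over $v$ gives (\ref{eq:R}).

A subscriber has $u\ge y/a$, so every user satisfies $x\le(1-b/a)\,y$. With (\ref{eq:Z}), this gives (\ref{eq:d}):
\[
d\ge\frac{a}{a-b}\int x\,d\mu=ma\,\E[1-Z^\beta].
\]
If $q_0=\infty$, then $b=0$ and $x=y$. Hence (\ref{eq:Z}) gives $S=ma\,\E\big[\int_Z^1v\,dF_v\big]$, which is (\ref{eq:S}).

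Finally, let $g=0<f$. Every subscriber then has $v>p$ and consumes $ua$. Apart from ties, a user with $u>0$ subscribes exactly when
\[
v>z(u)\triangleq\frac{f/u+pa}{a-b}.
\]
By (\ref{eq:Z}), $Z$ has the law of $\min\{z(U),1\}$, where $U$ has the law $u\,dF_u/m$. Since $U$ has no atoms and $z$ is strictly decreasing, $Z$ has no atom below $1$.
\QEDA

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:mean}:}
For $0<k<\beta+1$, the map $w\mapsto w^{k/(\beta+1)}$ is strictly concave. Jensen's inequality applied to $Z^{\beta+1}$ gives the power mean inequality $\E[Z^k]\le r^k$, which is strict if $Z$ is non-constant \cite{hlp}.

Taking $k=\beta$, and using (\ref{eq:qr}), (\ref{eq:d}) and $d=cq$, we have
\[
c\,q_re^{q_r}=m(1-r^\beta)\le m\,\E[1-Z^\beta]\le c\,qe^q.
\]
Hence $q_r\le q$. Taking $k=1$, and using (\ref{eq:RS}) and (\ref{eq:R}), we have
\[
R_r\ge m(a-b)(r-r^{\beta+1})\ge m(a-b)\,\E[Z-Z^{\beta+1}]=R.
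\]
If $q_0=\infty$, then (\ref{eq:RS}) and (\ref{eq:S}) give $S_r=e^{q-q_r}S\ge S$. If $Z$ is non-constant, both uses of the power mean inequality are strict, and $S>0$ in (\ref{eq:S}). All three conclusions are then strict.
\QEDA

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:welfare}:}
The tariffs $(g,f,0)$ again give the lower bound. The continuous function $r\mapsto S_r$ has a maximum $M>0$ on $[0,1]$, which a pay-as-you-go tariff attains by Lemma~\ref{lem:payg}. Every equilibrium has $q<q_0=\infty$, so Proposition~\ref{prop:mean} gives $S\le S_r\le M$. Thus $S^\circ(g)\le M=S^\circ(0)$. If $g=0<f$, then either $Z=1$ almost surely and $S=0<M$, or $Z$ is non-constant and $S<S_r\le M$.
\QEDA

\end{document}
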